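\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\depth}{\mathsf{depth}}
\newcommand{\Ldim}{\mathsf{Ldim}}

\begin{document}

\title{Shallow teaching and Occam's razor\\ for low VC-dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite class $C$ of VC-dimension $d$ can be taught recursively with $O(d^2)$
examples per concept, and this is optimal. The known proofs remove one concept
at a time, so the hierarchy they give may have $|C|$ layers. Wigderson and
Yehudayoff obtained logarithmically many layers, but with $\log|C|$ examples.

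We show that few examples and few layers can be had together. With $O(d^2)$
examples, $2^{O(d)}\log|C|$ layers suffice. With $k$ examples, for every $k$
above a fixed polynomial in $d$, the worst-case number of layers is
$\Theta(\log|C|/\log k)$, with constants that do not depend on $d$.

The first bound follows from a form of Occam's razor for teaching. For every
finite or countable class of VC-dimension $d$ and every prior $w$ on it, there
is a prior $\pi\geq (w/2)^K$, where $K=2^{O(d)}$, under which each concept gets
posterior probability $0.99$ from some $O(d^2)$ examples. In other words, any
way of describing the concepts can be adjusted, at a constant factor in length,
so that each concept is the shortest explanation of a constant number of
examples. The exponent $K$ must be exponential in $d$, whatever constant number
of examples is allowed.
\end{abstract}

\section{Introduction}

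Is teaching a concept exactly much harder than learning it approximately?
Moran, Shpilka, Wigderson and Yehudayoff~\cite{MSWY} studied this question in
the model of recursive teaching, where the concepts are arranged in a hierarchy
and each one has to be told apart only from those that are not below it. The
number of examples needed in this model is by now understood: in the worst case
it is quadratic in the VC-dimension~\cite{HWLW,CLW}.

Two other aspects of the model are mentioned in~\cite{MSWY}, and these bounds do
not address them. One is the number of layers of the hierarchy, which matters in
the application to population recovery~\cite{WY}. The other is the reading of
the hierarchy as Occam's razor. This reading is convincing only if the concepts
that the hierarchy prefers are simple in some sense that was fixed beforehand.

We show that for classes of low VC-dimension the hierarchy can be made shallow,
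and that it can be made to follow any given notion of simplicity up to a
constant factor. Both results come from one lemma, which says that boundedly
many examples suffice to preserve a constant fraction of an arbitrarily long
sequence of constraints.

Throughout, $C\subseteq\{0,1\}^X$ is a nonempty class of VC-dimension at most
$d$, where $d\geq1$. It is finite unless stated otherwise. Logarithms are in
base $2$, and the constants in $O(\cdot)$ are absolute. A \emph{$k$-cell}, or a
cell of \emph{width} $k$, is a set of the form
$$\{y\in C: y|_Y=c|_Y\},\qquad c\in C,\quad Y\subseteq X,\quad |Y|\leq k .$$
It consists of the concepts that are consistent with $k$ examples labelled by
$c$.

\subsection{Recursive teaching}

\paragraph{Teaching sets and layers.}
The set $Y$ is a \emph{teaching set} for $c$ in $C$ if the cell above is
$\{c\}$~\cite{GK,SM}. Fix $k$, and peel $C$ in rounds. Put $C^{(0)}=C$, and
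obtain $C^{(r+1)}$ from $C^{(r)}$ by deleting every concept that has a teaching
set of size at most $k$ in $C^{(r)}$. The concepts deleted in one round form a
\emph{layer}. Let $\depth_k(C)$ be the least $r$ with $C^{(r)}=\emptyset$. The
recursive teaching (RT) dimension of Zilles et al.~\cite{ZLHZ} and Doliwa et
al.~\cite{DFSZ} is the least $k$ for which $\depth_k(C)$ is finite.

\paragraph{Previous results.}
Kuhlmann~\cite{Kuh} proved that the RT-dimension is at most $1$ when $d=1$. For
general $d$, the bound $O(d2^d\log\log|C|)$ of~\cite{MSWY} was improved to
$O(d2^d)$ by Chen, Cheng and Tang~\cite{CCT}, and to $O(d^2)$ by Hu, Wu, Li and
Wang~\cite{HWLW}. Chen, Liang and Wang~\cite{CLW} recently constructed classes
in which every teaching set has size $\Omega(d^2)$; see also~\cite{Refute}.

Each of these upper bounds exhibits one concept that is easy to teach, and so it
gives $\depth_k(C)\leq|C|$. Wigderson and Yehudayoff~\cite{WY}, in their work on
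partial IDs, showed that every class has logarithmic depth when $k=\log|C|$. We
are not aware of an earlier logarithmic bound in which $k$ depends only on $d$.

One might hope to show that every round deletes a constant fraction of the
class. This is false. For $d=2$ and any fixed $k$, the first layer may contain
only $O_k(\sqrt{|C|})$ concepts (see Section~\ref{sec:lower}).

\paragraph{Our contribution.}
The depth is nevertheless logarithmic.

\begin{theorem}[Shallow hierarchies]\label{thm:depth}
Let $C$ be a finite class of VC-dimension at most $d$.
\begin{enumerate}[(i)]
\item For some $k=O(d^2)$ we have $\depth_k(C)\leq 2^{O(d)}\log(2|C|)$.
\item For every integer $q\geq3$ there is $k_q=O(qd^4\log(qd))$ so that for all
$k\geq k_q$,
$$\depth_k(C)\leq 1+\frac{4\log|C|}{\log(q+1)} .$$
\end{enumerate}
\end{theorem}

Part (i) keeps the optimal number of examples of~\cite{HWLW}. Part (ii) with
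$q=15$ gives $1+\log|C|$ layers, as in~\cite{WY}, but with $O(d^4\log(2d))$
examples in place of $\log|C|$. With $q=\lfloor k^{1/6}\rfloor$ it gives
$$\depth_k(C)=O\left(1+\frac{\log|C|}{\log k}\right)$$
whenever $k$ is at least a large enough constant times $d^5$. This is tight
already for $d=1$, by Theorem~\ref{thm:lower} below.

\subsection{Occam's razor}

\paragraph{Learners with a prior.}
Consider a student who holds a prior $\pi$ on $C$. Given some examples, the
student either picks the most probable consistent concept or samples from the
posterior. Since $\log(1/\pi(c))$ is a description length, the first rule is
Occam's razor. Teaching such students was studied, among others, by
Balbach~\cite{Bal}, Zhu~\cite{Zhu}, and Gao et al.~\cite{GRSZ}.

The bound of~\cite{HWLW} yields a prior that suits both kinds of student: list
the concepts in the order of their removal, and let the weights grow
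geometrically. Under this prior most concepts have description length
$\Omega(|C|)$, although $\log|C|$ bits are enough to name any of them. The
construction also ignores whatever prior the student had to begin with. And it
does not apply to infinite classes, such as the thresholds on $\mathbb{Q}$, in
which no concept has a finite teaching set~\cite{MSWY}.

\paragraph{Our contribution.}
Our main theorem says that every prior can be made suitable for teaching at a
polynomial loss.

\begin{theorem}[Occam's razor for teaching]\label{thm:prior}
Let $C$ be a finite or countable class of VC-dimension at most $d$. Let
$w:C\to(0,1]$ satisfy $\sum_c w(c)\leq1$, and let $0<\delta\leq1/2$. There is a
probability distribution $\pi$ on $C$ so that every $c\in C$ satisfies
$$\pi(c)\geq (w(c)/2)^K,$$
and lies in a $k$-cell $D_c$ with
$$\pi(D_c\setminus\{c\})\leq\delta\,\pi(c).$$
One may take either
\begin{enumerate}[(i)]
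\item $k=O(d^2)$ and $K=2^{O(d)}\log(1/\delta)$, or
\item $k=O(d^4\log(2d))$ and $K=O(d2^d+\log(1/\delta))$.
\end{enumerate}
\end{theorem}

Here are two consequences of part (i) with $\delta=1/2$.

The first concerns learning by enumeration. Given an enumeration
$c_1,c_2,\ldots$ of $C$, take $w(c_n)=1/(n(n+1))$ and sort the concepts by
decreasing $\pi$. In the new enumeration $c_n$ has index at most
$1/\pi(c_n)\leq(2n)^{2K}$, and every concept is the first one consistent with
some $O(d^2)$ examples.

The second concerns the way partial IDs are used in~\cite{WY}. An unknown
distribution $P$ on a finite class is recovered from estimates of the numbers
$P(D_c)$, through the recursion
$$P(c)=P(D_c)-\sum_{y\in D_c\setminus\{c\}}P(y).$$
For general classes the analysis in~\cite{WY} lets errors grow by a
quasi-polynomial factor, and it is shown there that the method cannot be made
polynomial. (Polynomial time population recovery was later achieved by other
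means~\cite{DST}.) Take $w$ uniform, and suppose that each $P(D_c)$ is known up
to an error $\eta$. By induction on $\pi(c)$, the error in $P(c)$ is at most
$2\eta\,\pi(c)/\min\pi\leq 2\eta(2|C|)^K$. So in bounded VC-dimension the method
is polynomial, and it uses cells of bounded width.

\paragraph{Optimality.}
In a finite class, the concept of least mass in Theorem~\ref{thm:prior} has a
teaching set of size $k$. Hence $k=\Omega(d^2)$ is necessary, by~\cite{CLW}. The
next theorem treats the other parameters. It shows in particular that for
constant $\delta$, the exponent in Theorem~\ref{thm:prior}(ii) is optimal up to
a factor of $O(d)$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $k\geq1$.
\begin{enumerate}[(i)]
\item There are arbitrarily large classes of VC-dimension $1$ with
$\depth_k(C)\geq\log|C|/\log(k+1)$.
\item For every $d\geq2$ and $K<2^{d-1}$ there is a finite class $C$ of
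VC-dimension at most $d$ with the following property. If $\pi$ is a distribution
on $C$ and every $c$ lies in a $k$-cell $D$ with
$\pi(D\setminus\{c\})\leq\pi(c)$, then $\min\pi<(2|C|)^{-K}$.
\end{enumerate}
\end{theorem}

\subsection{Discussion and open problems}

The factor $d2^d$ entered the bound of~\cite{MSWY} through Haussler's Packing
Lemma for the dual class. Later work removed both the factor and the lemma from
the bound on the number of examples. Both reappear here, and
Theorem~\ref{thm:lower} shows that the exponential factor is a real feature of
teaching. It measures how far a prior may have to be changed.

Our results leave two gaps. We do not know whether $O(d^2)$ examples and
$O(\log|C|)$ layers, both with absolute constants, can be achieved together.
Theorem~\ref{thm:depth} gives each of the two at the price of a factor depending
on $d$ in the other. We also do not know where the best exponent lies between
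$2^{d-1}$ and $O(d2^d)$.

\section{Cells}\label{sec:cells}

We rely on the following known facts. For a distribution $\mu$ on $X$, write
$\dist_\mu(c,y)=\mu(\{x:c(x)\neq y(x)\})$.

\begin{itemize}
\item \emph{Sauer-Shelah-Perles}~\cite{Sauer}. If $|Y|\leq n$ then $C$ has at
most $(n+1)^d$ patterns on $Y$, and at most $(en/d)^d$ when $n\geq d$.
\item \emph{Nets}~\cite{HW,BEHW}. For $c\in C$, a finitely supported $\mu$ and
$0<\eta\leq1/2$, there is a cell of width $O((d/\eta)\log(1/\eta))$ that
contains $c$, all of whose members $y$ have $\dist_\mu(c,y)\leq\eta$.
\item \emph{Packing}~\cite{Hau}. For $0<\eta\leq1$, a subset of $C$ in which all
pairwise distances exceed $\eta$ has size at most $(4e^2/\eta)^d$.
\item \emph{Duality}~\cite{Ass}. The dual class, which consists of the functions
$c\mapsto c(x)$ on $C$, has VC-dimension at most $2^{d+1}$.
\end{itemize}

Note that a nonempty intersection of a $k$-cell and a $k'$-cell is a
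$(k+k')$-cell. We need three more ways of producing cells.

\subsection{Light cells}

The first lemma is the main step of~\cite{MSWY}, stated for an arbitrary measure.
Set $\Delta=d2^{d+4}$.

\begin{lemma}\label{lem:light}
Let $\nu$ be a distribution on $C$, let $g\geq1$, and let $E\subseteq C$ have
size at least $2^{\Delta g}$. Then some $2$-cell $D$ meets $E$ and has
$\nu(D)\leq2^{-g}$.
\end{lemma}

\begin{proof}
Let $X'\subseteq X$ contain one point for each distinct function $c\mapsto c(x)$
on $E$. Suppose that $\nu(\{c:c(x)\neq c(x')\})>2^{-g}$ for all distinct
$x,x'\in X'$. Packing in the dual class gives
$$|X'|\leq(32\cdot2^g)^{2^{d+1}}\leq2^{6g2^{d+1}},$$
and so $|E|\leq(|X'|+1)^d<2^{\Delta g}$, a contradiction. Thus some distinct
$x,x'\in X'$ disagree on a set of measure at most $2^{-g}$. Choose $c\in E$ with
$c(x)\neq c(x')$, and let $D$ be the cell of $c$ on $\{x,x'\}$.
\end{proof}

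\subsection{Shortening a cell}

Call $E\subseteq C$ \emph{$j$-rich} if it has at least $(3/2)^j$ patterns on some
set of at most $j$ points. So $0$-rich means nonempty. No subclass of $C$ is
$8d$-rich, because $8e<(3/2)^8$. The second lemma is a relative form of the
counting argument of Hu et al.~\cite{HWLW}, which builds on~\cite{MSWY,CCT}.

\begin{lemma}\label{lem:short}
Suppose that $E\subseteq C$ is not $(j+1)$-rich, that $A$ is an $n$-cell, and
that $F\subseteq E\cap A$ is $j$-rich. Then there is a cell $B$ of width
$n/2+j$ so that
$$B\cap F\neq\emptyset\qquad\text{and}\qquad B\cap E\subseteq A .$$
\end{lemma}

\begin{proof}
Let $A$ be defined by labels on a set $U$ with $|U|\leq n$, and let $Y$ witness
that $F$ is $j$-rich. For each pattern $z\in F|_Y$ fix $c_z\in F$ with this
pattern. Let $U_z\subseteq U$ be minimal so that every $y\in E$ that agrees with
$c_z$ on $Y\cup U_z$ lies in $A$. Such a set exists, since $U$ has this property.

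Let $x\in U_z$. By minimality, some $y\in E\setminus A$ agrees with $c_z$ on
$Y\cup(U_z\setminus\{x\})$. This $y$ must differ from $c_z$ at $x$. So
$x\notin Y$, and both extensions of $z$ to $Y\cup\{x\}$ occur in $E$.

If $|U_z|>|U|/2$ for all $z$, then some $x$ belongs to more than half of the sets
$U_z$. Then $E$ has at least $(3/2)^{j+1}$ patterns on $Y\cup\{x\}$, which is
impossible. Hence $|U_z|\leq n/2$ for some $z$, and we take $B$ to be the cell of
$c_z$ on $Y\cup U_z$.
\end{proof}

\subsection{Freezing a score}

A \emph{$q$-score} is a function on $C$ of the form $v=\sum_iu_i\one_{D_i}$,
where the sum is finite (possibly empty), the $u_i$ are positive, and the $D_i$
are $q$-cells. We think of the $D_i$ as weighted constraints, and of $v(y)$ as
the weight of those that $y$ satisfies.

\begin{lemma}\label{lem:freeze}
Let $v$ be a $q$-score, let $c\in C$, and let $0<\eta\leq1/2$. There is a cell
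$G$ of width $O((dq/\eta)\log(q/\eta))$ that contains $c$, on which
$v\geq(1-\eta)v(c)$.
\end{lemma}

\begin{proof}
For each $i$ with $c\in D_i$, place mass $u_i$ on each of the at most $q$ points
that define $D_i$. The total mass is at most $qv(c)$. If it is zero, take $G=C$.
Otherwise normalize it, and let $G$ be the cell given by the net theorem with
parameter $\eta/q$. Every $y\in G$ disagrees with $c$ on points of total mass at
most $\eta v(c)$. Each $D_i$ that contains $c$ but not $y$ contributes at least
$u_i$ to this mass.
\end{proof}

We say that $G$ \emph{freezes} $v$ at $c$ with error $\eta$.

\section{Preserving a long sequence of constraints}\label{sec:main}

This section contains the lemma behind both upper bounds. To motivate it,
suppose that $C$ has many layers, and walk from the last layer towards the first.
At each step we can keep any $k$ labels fixed and still find two different
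concepts. So we can impose one more constraint, and choose it to halve the class.
If all constraints could be kept, the walk would end within $\log|C|$ steps. But
after $k$ steps some constraints must be released, and later concepts may violate
them.

It is enough to preserve a constant fraction of the constraints, and we have two
tools for this. Freezing is always available, but it loses part of the score each
time it is used. Shortening loses none of the score, but it requires waiting for
a rich set, and nothing is gained during the wait.

We choose between the two by comparing the wait with the time since the last
shortening. If the wait is much shorter, we can afford it, and we shorten.
Otherwise we face a long stretch with no rich set, which is handled by induction
on richness. That stretch gains enough to pay for one more freezing.

\paragraph{The setting.}
Fix an integer $q\geq1$ and $0<\eps\leq1/8$. Let $b$ be an integer bound on the
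width in Lemma~\ref{lem:freeze} for error $\eps^2$, and set
$$J=8d,\qquad \beta=3b+2J,\qquad k_0=q+J\beta,\qquad
\theta_j=(1-4\eps)^j,\qquad\theta=\theta_J .$$
Thus
\begin{equation}\label{eq:k0}
k_0=O\big(qd^2\eps^{-2}\log(q/\eps)\big).
\end{equation}

Let $C_0\subseteq C_1\subseteq\cdots$ be subsets of $C$. We think of $C_t$ as the
concepts available at time $t$. Let $\mathcal S$ be a set of pairs $(t,v)$, where
$t\geq0$ is an integer and $v$ is a $q$-score, so that $(t,v)\in\mathcal S$
implies $(t+1,v)\in\mathcal S$.

\begin{itemize}
\item A \emph{position} is a triple $(t,v,Z)$, where $(t,v)\in\mathcal S$, the set
$Z$ is a $k_0$-cell that meets $C_t$, and $v\geq\theta t$ on $Z$. It is
\emph{initial} if $Z$ is a $q$-cell.
\item A \emph{move} from this position is a $q$-cell $D$ and an integer $u\geq1$
so that
$$Z\cap D\cap C_{t+u}\neq\emptyset\qquad\text{and}\qquad
(t+u,\ v+u\one_D)\in\mathcal S .$$
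\end{itemize}

\begin{lemma}[Main lemma]\label{lem:main}
Let $T$ be an integer. Suppose that there is an initial position, and that every
position with $t<T$ has a move. Then there are $(t,v)\in\mathcal S$ and $c\in C$
with $t\geq T$ and $v(c)\geq\theta t$.
\end{lemma}

The lemma follows from the next claim. If the initial position has $t\geq T$
there is nothing to prove. Otherwise apply the claim to it with $j=J$ and
$\tau=T$, and recall that no subclass of $C$ is $J$-rich.

\begin{claim}\label{clm:ind}
Assume the hypotheses of Lemma~\ref{lem:main}, and let $0\leq j\leq J$. Let
$(t,v,Z)$ be a position in which $Z$ has width $k_0-j\beta$, and let $\tau$ be an
integer with $t<\tau\leq T$. Suppose that $Z\cap C_s$ is not $j$-rich for any $s$
with $t<s<\tau$. Then there are $t'\geq\tau$, a $q$-score $f$, and
$c\in Z\cap C_{t'}$ so that
$$(t',v+f)\in\mathcal S\qquad\text{and}\qquad f(c)\geq\theta_j(t'-t).$$
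\end{claim}

\begin{proof}
If $\tau=t+1$ then a single move suffices, with $t'=t+u$ and $f=u\one_D$. For
$j=0$ this is the only case, since $Z\cap C_{t+1}$ is nonempty.

Assume now that the claim holds for some $j<J$, and consider it for $j+1$, with
$\tau\geq t+2$. The class
$$E=Z\cap C_{\tau-1}$$
is not $(j+1)$-rich. Suppose that the conclusion fails.

\paragraph{Checkpoints.}
A \emph{checkpoint} consists of an integer $s$ with $t\leq s<\tau$, a $q$-score
$g$, and a $(b+2J)$-cell $B$, so that
$$(s,v+g)\in\mathcal S,\qquad Z\cap B\cap C_s\neq\emptyset,\qquad
g\geq(1-3\eps)\theta_j(s-t)\ \text{ on }B\cap E .$$
For example, $(t,0,C)$ is a checkpoint. Fix a checkpoint $(s,g,B)$ with $s$
maximal.

Pick a concept in $Z\cap B\cap C_s$. It belongs to $B\cap E$. Let $N$ be a
$b$-cell that freezes $g$ at this concept with error $\eps^2$, and put
$Z'=Z\cap B\cap N$. Then $Z'$ meets $C_s$. Since
$(1-\eps^2)(1-3\eps)\geq1-4\eps$,
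\begin{equation}\label{eq:g}
g\geq\theta_{j+1}(s-t)\quad\text{on all of }Z'.
\end{equation}

\paragraph{Extensions.}
An \emph{extension} consists of an integer $\ell\geq0$, a $q$-score $h$, and a
$b$-cell $G$, so that
$$(s+\ell,v+g+h)\in\mathcal S,\qquad Z'\cap G\cap C_{s+\ell}\neq\emptyset,\qquad
h\geq(1-2\eps)\theta_j\ell\ \text{ on }G .$$
For example, $(0,0,C)$ is an extension. By~\eqref{eq:g}, every extension
satisfies
\begin{equation}\label{eq:gh}
g+h\geq\theta_{j+1}(s+\ell-t)\quad\text{on }Z'\cap G .
\end{equation}
An extension with $s+\ell\geq\tau$ would therefore give the conclusion, with
$f=g+h$. So there is no such extension, and we may fix an extension $(\ell,h,G)$
with $\ell$ maximal.

Put $Z''=Z'\cap G$. This is a cell of width
$$k_0-(j+1)\beta+(b+2J)+b+b=k_0-j\beta .$$
Since $v\geq\theta t$ on $Z$ and $\theta_{j+1}\geq\theta$,
inequality~\eqref{eq:gh} shows that $(s+\ell,v+g+h,Z'')$ is a position. Let
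$\sigma$ be the least integer with $s+\ell<\sigma<\tau$ for which
$Z''\cap C_\sigma$ is $j$-rich, and let $\sigma=\tau$ if there is none.

Apply the induction hypothesis to this position, with $\sigma$ in place of
$\tau$. We get an integer $\ell'\geq\sigma-s-\ell\geq1$, a $q$-score $h'$, and a
concept $c\in Z''\cap C_{s+\ell+\ell'}$ with
\begin{equation}\label{eq:inner}
(s+\ell+\ell',\ v+g+h+h')\in\mathcal S\qquad\text{and}\qquad
h'(c)\geq\theta_j\ell' .
\end{equation}
If $\sigma=\tau$, then \eqref{eq:gh} and \eqref{eq:inner} give the conclusion,
with $f=g+h+h'$. So $\sigma<\tau$, and two cases remain.

\paragraph{Case 1: a short wait, $\sigma-s-\ell\leq\eps\ell$.}
The class $F=Z''\cap C_\sigma$ is $j$-rich. It is contained in $E$ and in the
$(2b+2J)$-cell $B\cap G$. Lemma~\ref{lem:short} gives a cell $B'$ of width
$b+J+j\leq b+2J$ that meets $F$ and satisfies $B'\cap E\subseteq B\cap G$. On
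$B'\cap E$ we have
\begin{align*}
g+h&\geq(1-3\eps)\theta_j(s-t)+(1-2\eps)\theta_j\ell\\
&\geq(1-3\eps)\theta_j\big(s-t+(1+\eps)\ell\big)\\
&\geq(1-3\eps)\theta_j(\sigma-t).
\end{align*}
Also $(\sigma,v+g+h)\in\mathcal S$, because $\sigma>s+\ell$. So $(\sigma,g+h,B')$
is a checkpoint, contrary to the maximality of $s$.

\paragraph{Case 2: a long wait, $\sigma-s-\ell>\eps\ell$.}
Here $\ell'>\eps\ell$. Let $G'$ be a $b$-cell that freezes $h+h'$ at $c$ with
error $\eps^2$. Since $c\in G$, on $G'$ we have
\begin{align*}
h+h'&\geq(1-\eps^2)\theta_j\big((1-2\eps)\ell+\ell'\big)\\
&\geq\theta_j\big((1-2\eps)(\ell+\ell')+\eps\ell'-\eps^2\ell\big)\\
&\geq(1-2\eps)\theta_j(\ell+\ell').
\end{align*}
Also $c\in Z'\cap G'\cap C_{s+\ell+\ell'}$. So $(\ell+\ell',h+h',G')$ is an
extension, contrary to the maximality of $\ell$.
\end{proof}

\section{Shallow hierarchies}\label{sec:depth}

We now prove Theorem~\ref{thm:depth}(ii), and derive part (i) from
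Theorem~\ref{thm:prior}. The definition of peeling says that
\begin{equation}\label{eq:peel}
\text{a $k$-cell that contains $c\in C^{(r+1)}$ also contains a concept of
$C^{(r)}$ other than $c$.}
\end{equation}
This will supply the moves. Since only a fraction of the constraints is
preserved, we replace halving by multiplicative weights, as in the weighted
majority algorithm~\cite{LW}.

\begin{proof}[Proof of Theorem~\ref{thm:depth}(ii)]
Take $\eps=1/(128d)$, so that $\theta\geq1-32d\eps=3/4$. Let $k_q=k_0+q$, which is
$O(qd^4\log(qd))$ by~\eqref{eq:k0}. Peel $C$ with some $k\geq k_q$, and suppose
that $C^{(T)}\neq\emptyset$. Set $C_t=C^{(T-t)}$ for $t\leq T$ and $C_t=C$ for
$t>T$, and let
$$\mathcal S=\Big\{(t,v):\ \sum_{y\in C}(q+1)^{v(y)}\leq2^t|C|\Big\}.$$
Then $(0,0,C)$ is an initial position.

Let $(t,v,Z)$ be a position with $t<T$, and let $c\in Z\cap C_t$.
Using~\eqref{eq:peel} $q$ times, choose concepts
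$c_1,\ldots,c_q\in Z\cap C_{t+1}$ and points $x_1,\ldots,x_q$ so that $c_i$ agrees
with $c$ on $x_1,\ldots,x_{i-1}$ and differs from $c$ at $x_i$. The cells of
$c,c_1,\ldots,c_q$ on $\{x_1,\ldots,x_q\}$ are pairwise disjoint. So one of them,
say $D$, carries at most a $1/(q+1)$ fraction of $\sum_y(q+1)^{v(y)}$. Adding
$\one_D$ to $v$ at most doubles this sum. Hence $D$ with $u=1$ is a move.

Lemma~\ref{lem:main} gives $t\geq T$ with $(q+1)^{3t/4}\leq2^t|C|$. Since
$2\leq(q+1)^{1/2}$, we get $T\leq4\log|C|/\log(q+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}(i)]
Apply Theorem~\ref{thm:prior}(i) with $w$ uniform and $\delta=1/2$. We show by
induction that $\pi\geq2^r\min\pi$ on $C^{(r)}$. Let $c\in C^{(r)}$ have
$\pi(c)<2^{r+1}\min\pi$. All other members of $D_c$ have mass less than
$2^r\min\pi$, so they are not in $C^{(r)}$. Hence $c$ is deleted in the next
round, which completes the induction. It follows that
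$\depth_k(C)\leq1+K\log(2|C|)$.
\end{proof}

\section{Priors for teaching}\label{sec:prior}

This section is devoted to Theorem~\ref{thm:prior}. We take the smallest weights
that have the required teaching property and that dominate a power of $w$. The
task is to bound their sum. A weight is raised above its lower bound only when
every cell around the concept contains other concepts of comparable total weight.
These concepts supply the moves. If the sum were large, the main lemma would lead
to concepts with arbitrarily small $w$.

With $O(d^2)$ examples the main lemma preserves only a $2^{-O(d)}$ fraction of the
constraints, so each constraint has to be very strong. Lemma~\ref{lem:light}
provides such constraints once many concepts are available.
Section~\ref{sec:small} handles the situation in which only few are. The weights
are defined in Section~\ref{sec:weights} and analyzed in Sections~\ref{sec:moves}
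and~\ref{sec:total}. Countable classes are treated in
Section~\ref{sec:countable}.

\subsection{Small classes}\label{sec:small}

Consider a complete binary tree whose inner nodes are labelled by points of $X$.
A concept \emph{realizes} a branch if its value at each node of the branch is the
direction taken there. The Littlestone dimension~\cite{Lit} $\Ldim(E)$ is the
largest depth of a tree all of whose branches are realized in $E$, with
$\Ldim(\emptyset)=-1$. For nonempty $E$ we have $|E|\geq2^{\Ldim(E)}$.

A class with $\Ldim(E)\leq m$ realizes at most $\sum_{r\leq m}\binom nr$ branches
of any tree of depth $n$ (compare~\cite{BPS}). This follows by induction on $n$,
since the root splits $E$ into two parts, one of which has dimension at most
$m-1$.

Bounds on the RT-dimension in terms of the VC and Littlestone dimensions appear
in~\cite{StableLit}. We need a bound that also counts the layers. The count at
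the end of the proof is the usual one for prediction with a bounded number of
lies~\cite{CFHW}.

\begin{lemma}\label{lem:small}
For every integer $i\geq1$ there is $k=O(di)$ so that every finite class $C$ of
VC-dimension at most $d$ with $\Ldim(C)<2^i$ has $\depth_k(C)\leq16^i$.
\end{lemma}

\begin{proof}
Let $b_0=O(d)$ bound the width in Lemma~\ref{lem:freeze} for $q=1$ and
$\eta=1/16$. Put $k=16ib_0$ and $T=16^i$. Suppose that $C^{(T)}\neq\emptyset$, and
set $C_t=C^{(T-t)}$. We show the following by induction on $j\leq i$. If $Z$ is a
cell of width $16(i-j)b_0$ that meets $C_t$, and $t+16^j\leq T$, then
$$\Ldim(Z\cap C_{t+16^j})\geq2^j .$$
The case $j=i$, $t=0$, $Z=C$ then contradicts the assumption.

For $j=0$, statement~\eqref{eq:peel} gives two different concepts in
$Z\cap C_{t+1}$. To pass from $j$ to $j+1$, we build a tree of depth
$n=16\cdot2^j$ in $16$ stages. After stage $r$, each leaf holds a cell
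$Z'\subseteq Z$ of width $(16(i-j-1)+r)b_0$ that meets $C_{t+r16^j}$. All members
of $Z'$ agree with the branch to this leaf on all but at most $r2^j/16$ nodes. We
start with $Z'=Z$ at the root.

In stage $r+1$ we use the induction hypothesis to attach to each leaf a tree of
depth $2^j$, all of whose branches are realized in $Z'\cap C_{t+(r+1)16^j}$. For
each such branch pick a concept that realizes it. At this concept, freeze the
$1$-score that counts agreements with the $2^j$ new nodes, with error $1/16$. The
new leaf holds the intersection of the resulting cell with $Z'$.

At the end, every branch is realized in $E=Z\cap C_{t+16^{j+1}}$ outside some set
of exactly $n/16$ levels. Fixing these levels and the directions taken on them
leaves a complete tree of depth less than $n$. If $\Ldim(E)\leq n/8$, the entropy
bound for binomial coefficients gives
$$2^n\leq\binom n{n/16}2^{n/16}\sum_{r\leq n/8}\binom nr
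\leq2^{(0.34+0.07+0.55)n},$$
which is false. So $\Ldim(E)>n/8=2^{j+1}$.
\end{proof}

\subsection{Defining the weights}\label{sec:weights}

Assume that $C$ is finite. We prove both parts of Theorem~\ref{thm:prior}
together, with the parameters
\begin{align*}
\text{part (i):}&\qquad q=2,\qquad\eps=1/8,\qquad\gamma=2^{8d+1};\\
\text{part (ii):}&\qquad q=7,\qquad\eps=1/(128d),\qquad\gamma=3.
\end{align*}
Let $k_0$ and $\theta$ be as in Section~\ref{sec:main}. In both parts
$\gamma\theta\geq2$. Put $L=\Delta\gamma$ and $\lambda=\lceil\log(1/\delta)\rceil$.

In part (i), let $i=\lceil\log L\rceil=O(d)$ and $R=16^i$. By
Lemma~\ref{lem:small}, there is $k_1=O(d^2)$ so that every $E\subseteq C$ with
$|E|<2^L$ has $\depth_{k_1}(E)\leq R$. Set
$$a=R(L+\lambda)+2L+2 .$$
In part (ii), set $k_1=6$ and
$$a=\lambda+2L+2 .$$
Finally, let $K=3a$, and let $k$ be the larger of $k_0+k_1$ and the $O(d^2)$ bound
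of~\cite{HWLW} on the RT-dimension. In each part, $k$ and $K$ are as stated in the
theorem, and they depend only on $d$ and $\delta$.

Call $W:C\to\mathbb R$ \emph{feasible} if every $c\in C$ satisfies
$W(c)\geq(w(c)/4)^a$ and lies in a $k$-cell $D$ with
$W(D\setminus\{c\})\leq\delta W(c)$. Feasible functions exist: $\depth_k(C)$ is
finite, so it suffices to let $W$ grow fast enough from each layer to the next.
They form a closed set, since $C$ has finitely many cells. Fix a feasible $W$ that
minimizes $W(C)$.

Lowering $W(c)$ cannot violate the conditions of other concepts. Minimality
therefore implies that
\begin{equation}\label{eq:tight}
W(c)>(w(c)/4)^a\quad\Longrightarrow\quad
W(D\setminus\{c\})\geq\delta W(c)\ \text{ for every $k$-cell $D\ni c$.}
\end{equation}

\subsection{Every position has a move}\label{sec:moves}

We use the setting of Section~\ref{sec:main} with
$$C_t=\{c\in C:W(c)\geq2^{-at}\},\qquad
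\mathcal S=\Big\{(t,v):\ \sum_{y\in C}w(y)2^{\gamma v(y)}\leq2^t\Big\}.$$
Since $\gamma\theta\geq2$,
\begin{equation}\label{eq:rare}
(t,v)\in\mathcal S\ \text{ and }\ v(y)\geq\theta t
\quad\Longrightarrow\quad w(y)\leq2^{-t}.
\end{equation}

\begin{claim}\label{clm:moves}
Every position $(t,v,Z)$ has a move.
\end{claim}

\begin{proof}
Let $\nu$ be the distribution proportional to $w2^{\gamma v}$. If a $q$-cell $D$
meets $Z\cap C_{t+u}$ and has $\nu(D)\leq2^{-\gamma u}$, then $(D,u)$ is a move,
because adding $u\one_D$ to $v$ at most doubles the sum that defines $\mathcal S$.

Suppose that there is no move. By Lemma~\ref{lem:light},
$$|Z\cap C_{t+u}|<2^{Lu}\qquad\text{for all }u\geq1 .$$
Put $E=Z\cap C_{t+1}$ and $M_0=W(Z\setminus E)$. Concepts outside $C_{t+u-1}$ have
weight less than $2^{-a(t+u-1)}$, and $a\geq L+1$. Hence
\begin{equation}\label{eq:tail}
M_0\leq\sum_{u\geq2}2^{Lu-a(t+u-1)}\leq2^{2L+1-a}\cdot2^{-at}.
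\end{equation}
By~\eqref{eq:rare}, every $c\in E$ has
$(w(c)/4)^a\leq2^{-a(t+2)}<W(c)$. So~\eqref{eq:tight} applies to all of $E$.

\paragraph{Part (i).}
Peel $E$ using teaching sets of size $k_1$. Since $|E|<2^L$, this splits $E$ into
layers $E_1,\ldots,E_R$, some of which may be empty. Let
$M_r=M_0+W(E_1\cup\cdots\cup E_r)$.

For $c\in E_r$, intersect $Z$ with the cell of the teaching set of $c$. The result
is a $k$-cell whose other members lie in $Z\setminus E$ or in earlier layers.
By~\eqref{eq:tight}, $W(c)\leq M_{r-1}/\delta$. As $|E_r|\leq2^L-1$, we get
$M_r\leq(2^L/\delta)M_{r-1}$. By~\eqref{eq:tail} and the choice of $a$,
$$W(Z)=M_R\leq2^{R(L+\lambda)}M_0<2^{-at}.$$
This is impossible, since $Z$ meets $C_t$.

\paragraph{Part (ii).}
Any $8$ distinct concepts have distinct patterns on some set of at most $7$
points. So if $|E|\geq8$, then some $7$-cell meets $E$ and has measure at most
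$1/8=2^{-\gamma}$, and this gives a move. Hence $|E|\leq7$.

A concept $c\in Z\cap C_t$ then has a teaching set of size at most $6$ in $E$.
Intersecting its cell with $Z$ and using~\eqref{eq:tight} and~\eqref{eq:tail}, we
get $W(c)\leq M_0/\delta<2^{-at}$. This contradicts $c\in C_t$.
\end{proof}

\subsection{The total weight}\label{sec:total}

Suppose that there were an initial position. By Claim~\ref{clm:moves},
Lemma~\ref{lem:main} and~\eqref{eq:rare}, for every $T$ some $c\in C$ would have
$w(c)\leq2^{-T}$. But $C$ is finite and $w$ is positive. So there is no initial
position.

It follows that $C_0=\emptyset$, since otherwise $(0,0,C)$ would be one. It also
follows that $|C_u|<2^{Lu}$ for all $u\geq1$. Otherwise Lemma~\ref{lem:light},
applied to the normalization of $w$, gives a $2$-cell $D$ that meets $C_u$ and has
$w(D)\leq2^{-\gamma u}$, and then $(u,u\one_D,D)$ is an initial position.
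Therefore
$$W(C)\leq\sum_{u\geq1}2^{Lu-a(u-1)}\leq2^{L+1}\leq2^a .$$
The distribution $\pi=W/W(C)$ satisfies
$$\pi(c)\geq(w(c)/8)^a\geq(w(c)/2)^K,$$
and it has the required cells because $W$ is feasible. This proves
Theorem~\ref{thm:prior} for finite classes.

\subsection{Countable classes}\label{sec:countable}

Let $C=\{c_1,c_2,\ldots\}$. Apply the finite case to $\{c_1,\ldots,c_n\}$, with
$\delta/2$ in place of $\delta$, to get a distribution $\pi_n$. Along a
subsequence, $\pi_n$ converges pointwise to a function $\pi$ with
$\pi\geq(w/2)^K$ and $\pi(C)\leq1$.

Fix $c\in C$. Choose a finite set $F\subseteq C$ that contains $c$ and has
$\pi(C\setminus F)\leq\delta\pi(c)/4$. Choose $n$ so that
$F\subseteq\{c_1,\ldots,c_n\}$, and so that $\pi_n$ and $\pi$ are within a factor
of $1.1$ of each other on $F$. Take the examples that teach $c$ under $\pi_n$, and
let $D_c$ be their cell in the whole of $C$. Then
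$$\pi(D_c\setminus\{c\})\leq1.1^2\cdot\frac\delta2\,\pi(c)+\frac\delta4\,\pi(c)
\leq\delta\,\pi(c).$$
Normalizing $\pi$ preserves this inequality and does not decrease any mass.
Theorem~\ref{thm:prior} follows.

\section{Lower bounds}\label{sec:lower}

Both constructions for Theorem~\ref{thm:lower} are trees. In the second one, each
node holds a variant of the projective plane example of Kushilevitz et
al.~\cite{KLRS}, with polynomials in place of lines. Many concepts there are
confused with the same few children. As a result, the necessary weight grows much
faster than the tree does.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $X$ be the set of nodes of a complete $(k+1)$-ary tree of height $h\geq1$. The
concept of a node is the indicator of the path from the root to it. If two points
lie on a common such path, then the value $1$ at the lower one forces the value
$1$ at the upper one. So the VC-dimension is $1$.

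The concepts of a node and of its child differ only at the child. Hence a node has
no teaching set of size $k$ while all its children are present, and so a node of
height $r$ survives $r$ rounds. Thus $\depth_k(C)\geq h+1$, while
$|C|\leq(k+1)^{h+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $t=2^{d-1}-1$ and $s=kt+1$, and let $p\geq s$ be a large prime. Consider the
alphabet $\Sigma=\{0,\ldots,s-1\}\times\mathbb F_p$, of size $N=sp$. A
\emph{block} is the graph in $\Sigma$ of a polynomial over $\mathbb F_p$ of degree
at most $t$. There are $M=p^{t+1}$ blocks. Each has $s$ letters, and two different
blocks share at most $t$ letters.

\paragraph{The class.}
Fix $h\geq1$. The points of $X$ are the pairs $(\alpha,P)$, where $\alpha$ is a
word over $\Sigma$ of length less than $h$ and $P$ is a block. There are two kinds
of concepts.
\begin{itemize}
\item For each word $\alpha$ of length at most $h$, the concept $c_\alpha$ equals
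$1$ at $(\alpha',P)$ exactly when $\alpha'\sigma$ is a prefix of $\alpha$ for some
$\sigma\in P$.
\item For each point $(\alpha,P)$, the concept $c_{\alpha,P}$ is obtained from
$c_\alpha$ by changing its value at $(\alpha,P)$ from $0$ to $1$.
\end{itemize}
Thus $|C|\leq2N^h(M+1)$.

\paragraph{The VC-dimension.}
Let $S$ be a shattered set with at least two points. Some concept equals $1$ on
all of $S$, so the words that occur in $S$ are prefixes of one word. If $\alpha$
is a proper prefix of $\alpha'$, then the value $1$ at $(\alpha',P')$ determines
the value at $(\alpha,P)$. So all points of $S$ have the same word $\alpha$.

Fix two points $(\alpha,P_1)$ and $(\alpha,P_2)$ of $S$. If a concept equals $1$
on both, then its word begins with $\alpha\sigma$ for some
$\sigma\in P_1\cap P_2$, and $\sigma$ determines its pattern on $S$. Hence
$2^{|S|-2}\leq t$, and so $|S|\leq d$.

\paragraph{The weights.}
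Let $\pi$ be as in the theorem, and let $m_\ell$ be the least value of
$\pi(c_\alpha)$ over words of length $\ell$. Fix a word $\alpha$ of length
$\ell<h$.

For $\sigma\in P$, the concepts $c_{\alpha,P}$ and $c_{\alpha\sigma}$ differ
exactly at the points $(\alpha,P')$ with $P'\neq P$ and $\sigma\in P'$, and such
points exist. So one example labelled by $c_{\alpha,P}$ rules out
$c_{\alpha\sigma}$ for at most $t$ letters $\sigma\in P$. Since $s>kt$, every
$k$-cell that contains $c_{\alpha,P}$ contains some $c_{\alpha\sigma}$. Hence
$\pi(c_{\alpha,P})\geq m_{\ell+1}$.

Similarly, one example labelled by $c_\alpha$ rules out at most one of the
concepts $c_{\alpha,P}$. Hence $m_\ell\geq(M-k)m_{\ell+1}$, and so
$$\min\pi\leq(M-k)^{-h}.$$
As $p$ grows, $\log(M-k)/\log N$ tends to $t+1=2^{d-1}$. Choose $p$ with
$M-k>N^K$, and then choose $h$ so large that
$(M-k)^h>(4N^h(M+1))^K\geq(2|C|)^K$.
\end{proof}

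For $d=2$ and $h=1$, this class has more than $p^2$ concepts, and only the $sp$
concepts $c_\sigma$ can have teaching sets of size $k$. This is the class with a
small first layer that was mentioned in the introduction.

\end{document}
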